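# STRONG APPROXIMATION OF EMPIRICAL PROCESSES OF SEQUENCES OF ρ-MIXING RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a strictly stationary sequence in $[0,1]^d$ with uniform coordinates and $\rho(n)=O(n^{-a})$, $a>0$. When $a>1$, assume also that $\rho(1)<1$. It is proved that, for each $\varepsilon>0$, the sequential empirical process can be approximated almost surely by a Kiefer process with error $O(n^{1/(2+4a)+\varepsilon})$.

An example shows that the exponent $1/(2+4a)$ cannot be lowered for any $a>0$.

---

Let $\{\xi_n,\ n\in\mathbb Z\}$ be strictly stationary with values in $[0,1]^d$, each coordinate being uniform on $[0,1]$. For two σ-fields, $\rho(\mathscr A,\mathscr B)$ is the supremum of the correlations between square integrable $\mathscr A$-measurable and $\mathscr B$-measurable variables. Put
$$\mathscr F_k=\sigma(\xi_i:i\le k),\qquad \rho(n)=\rho(\mathscr F_0,\sigma(\xi_i:i\ge n)).$$
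With $g_t(x)=1(x\le t)-P(\xi_0\le t)$, the sequential empirical process is
$$R(t,n)=\sum_{k=1}^n g_t(\xi_k)\qquad (t\in[0,1]^d).\tag{1}$$
A Kiefer process for $\{\xi_n\}$ is a centred Gaussian process $\mathbb K(t,n)$, continuous in $t$, such that
$$E\,\mathbb K(s,n)\mathbb K(t,n')=(n\wedge n')\lim_{k\to\infty}k^{-1}E\,R(s,k)R(t,k).\tag{2}$$

For $d=1$, Lu [1] obtained the weak convergence of $n^{-1/2}R(\cdot,n)$ when $\rho(n)=O(n^{-1/2-\theta})$, $\theta>0$, and the covariance series converge absolutely. It is now known that $\sum\rho(2^n)<\infty$ is enough, see [2]. This leaves the question of how accurate a Gaussian approximation a polynomial mixing rate guarantees.

For independent real variables, [3] gives $\sup_t|R-\mathbb K|=O(\log^2n)$. For dependent variables, the error $n^{1/2}(\log n)^{-\lambda}$ was obtained in [4] under strong mixing, and the error $n^{1/2-\lambda}$ in [5] under a weak form of absolute regularity, in both cases for some $\lambda>0$. In [6] the error is $n^{1/p}$, up to logarithms, for absolutely regular sequences in $\mathbb R^d$ with $\beta(n)=O(n^{1-p})$, $2<p\le3$. Smaller exponents are known for real partial sums of functions of independent variables [7]; see also [8]. A ρ-mixing sequence need not be absolutely regular, and we know of no published sharp exponent under polynomial ρ-mixing.

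Theorem 1 gives the exponent $1/(2+4a)$ in every dimension, with the extra assumption $\rho(1)<1$ if $a>1$. Under Lu's rate with $\theta\le1/2$, the exponent is $1/(4+4\theta)$, which is below $1/4$. Theorem 2 shows that it is optimal.

The main step, Lemma 3, compares the sequence read forwards with an independent copy read backwards. It shows that the errors caused by dependence add up in squares. The product expansion used there goes back to Tikhomirov [9] and Heinrich [10]. The auxiliary Lemma 2 is in the spirit of the bounds for independent vectors in [11]. The passage from conditional distances to an almost sure construction follows [5].

**Theorem 1.** *Let $\rho(n)=O(n^{-a})$, $a>0$. If $a>1$, suppose also that $\rho(1)<1$. Then the limit in (2) exists, and for every $\varepsilon>0$ there is, on an enlarged probability space, a Kiefer process such that*
$$\sup_{t\in[0,1]^d}|R(t,n)-\mathbb K(t,n)|=O\big(n^{\frac1{2+4a}+\varepsilon}\big)\quad a.s.$$

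*Proof* We reduce the theorem to a lemma on random vectors, which is proved afterwards.

The letter $K$ stands for constants that may change from place to place. Fix $0<\gamma<1/2$ and $A\ge1$. Let $B=2^N$ be large, $\eta=B^{-\gamma}$ and $D\le B^A$. We write $x\ll y$ for $x\le KN^Ky$. The norm $|\cdot|$ of a vector or tensor is Euclidean (Hilbert–Schmidt). For laws on $\mathbb R^D$ put
$$\operatorname{dist}(\mu,\mu')=\inf E\min(1,\eta\|X-X'\|_\infty),$$
the infimum being over couplings. This metric is at most the total variation distance, and convolution does not increase it.

**Lemma 1.** *Let $V_1,\dots,V_B$ be centred random vectors in $\mathbb R^D$ with $|V_c|\le\eta$, and put $V_c=0$ for all other integers $c$. Let $\mathscr G$ be a σ-field. Suppose that for all $c\in\mathbb Z$ and $v\in\mathbb R^D$,*

(i) $\rho\big(\mathscr G\vee\sigma(V_i:i\le c),\ \sigma(V_i:i\ge c+2)\big)\le AB^{-1/2}$;

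(ii) $|E\langle v,V_c\rangle\langle v,V_{c+1}\rangle|\le\frac18\big(E\langle v,V_c\rangle^2+E\langle v,V_{c+1}\rangle^2\big)+|v|^2/(4B)$.

*Put $S=\sum V_c$ and $C=\sum_{|c-c'|\le1}EV_c\otimes V_{c'}$. Then $C+2\,\mathrm{Id}$ is positive definite and, with constants depending only on $\gamma$ and $A$,*
$$E\operatorname{dist}\big(\mathscr L(S|\mathscr G),\ \mathscr N(0,C+2\,\mathrm{Id})\big)\ll\eta^{3/4}.$$

We deduce the theorem in three steps. By lowering $a$ slightly, we may assume $a\ne1/2,1$.

1.) *Martingale approximation.* Let $f(\xi_0)$ be centred, $S_n(f)=\sum_{k=1}^nf(\xi_k)$ and $E_k=E(\cdot|\mathscr F_k)$. Since $\sum\rho^{2/p}(2^j)<\infty$, Shao's inequality [12] gives
$$\|S_n(f)\|_p\le K_p\sqrt n\,\|f\|_p\qquad(p\ge2).\tag{3}$$
Splitting into dyadic ranges, we get
$$\|E_0(S_n(f)-S_k(f))\|_2\le K\|f\|_2\sum_{k<2^j\le2n}2^{j(1/2-a)}\qquad(0\le k<n).\tag{4}$$
As in [13, 14], there are stationary martingale differences $\Delta_k=\Delta_k(f)$, linear in $f$, with
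$$\Big\|S_n(f)-\sum_{k=1}^n\Delta_k\Big\|_2\le Kn^{(1/2-a)_+}\|f\|_2.\tag{5}$$
For $a>1/2$, take $\Theta_k=\sum_{i>k}E_kf(\xi_i)$ and $\Delta_k=f(\xi_k)+\Theta_k-\Theta_{k-1}$. For $a<1/2$, take $\Theta_k^l=l^{-1}\sum_{j=0}^{l-1}E_k(S_{k+j}-S_k)$. Then
$$f(\xi_k)=\Delta_k^l+\Theta^l_{k-1}-\Theta^l_k+l^{-1}E_{k-1}(S_{k-1+l}-S_{k-1}),$$
where the $\Delta^l_k$ are martingale differences. Their sum approximates $S_n(f)$ with error at most $Kl^{1/2-a}(1+n/l)\|f\|_2$. Taking $n=l$ gives $\|\Delta_0^{2l}-\Delta_0^l\|_2\le Kl^{-a}\|f\|_2$, and the limit along $l=2^j$ satisfies (5).

Thus the limit in (2) equals $E\Delta_0(g_s)\Delta_0(g_t)$. By (3), $\|\Delta_0(g_s-g_t)\|_2^2\le K|s-t|$, so a continuous Kiefer process exists.

If $1/2<a<1$, put $x_l=\|\sum_{k=1}^l\Theta_k\|_2$. By (4), $x_{2l}^2\le2x_l^2+Kx_ll^{3/2-a}\|f\|_2$. Hence, for powers $l$ of two,
$$x_l\le Kl^{3/2-a}\|f\|_2.\tag{6}$$

If $a>1$, then (6) holds with $3/4$ in place of $a$. Average the identity $\Theta_0=S_k(f)-\sum_{i=1}^k\Delta_i+\Theta_k$ over $1\le k\le l$. Since $\Theta_0$ depends on the past and $S_k(f)$ on the future,
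$$(1-\rho(1)^2)^{1/2}\|\Theta_0\|_2\le\sqrt l\,\|\Delta_0\|_2+Kl^{-1/4}\|f\|_2.$$
Also $\|f\|_2\le\|\Delta_0\|_2+2\|\Theta_0\|_2$. A large fixed $l$ therefore gives
$$\|f\|_2\le K\|\Delta_0(f)\|_2\qquad(a>1).\tag{7}$$

2.) *Blocks.* Let $n$ and $m$ be large powers of two with $m\asymp n^{1/(1+2a)}$. Put $B=n/m\asymp m^{2a}$ and $\sigma=\sqrt m\,\eta^{-2}$. Define tapered blocks and their martingale counterparts by
$$v_c(f)=\frac4m\sum_{i=1}^{m/4}\big(S_{(c+1)m+i}(f)-S_{cm+i}(f)\big)=\sum_k\varphi_c(k)f(\xi_k),\qquad v_c^0(f)=\sum_k\varphi_c(k)\Delta_k(f).$$
We have $\sum\varphi_c^2\ge3m/4$ and $\sum\varphi_c\varphi_{c+1}\le m/16$. So the correlation of $v_c^0(f)$ and $v^0_{c+1}(f')$ is at most $1/12$ in absolute value. By (5)–(7),
$$\|v_c(f)-v_c^0(f)\|_2\le\begin{cases}Km^{1/2-a}\|f\|_2,&a<1,\\ Km^{-1/2}\|v_c^0(f)\|_2,&a>1.\end{cases}\tag{8}$$

Index the coordinates of $\mathbb R^D$ by pairs $(J,T)$. Here $J$ is a dyadic interval of integers in $(0,B]$, and $T\subset[0,1]^d$ is a product of dyadic intervals of lengths at least $1/n$. Then $D\le B^A$ for a suitable $A$. For $1\le c\le B-2$ put
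$$V_c(J,T)=\sigma^{-1}1_J(c)\,v_c\big(1_T-P(\xi_0\in T)\big),$$
and let $V_c=0$ otherwise.

A point $(c,x)$ lies in $\ll1$ of the sets $J\times T$. Hence $\langle v,V_c\rangle=\sigma^{-1}v_c(f)$ with $\sup|f|\ll|v|$. Applying (3) and averaging over a standard Gaussian $v$, we also get $(E|V_c|^p)^{1/p}\ll\eta^2$ for each fixed $p$.

Let $\tilde V_c$ be $V_c1(|V_c|\le\eta/2)$ minus its mean. Then $E|V_c-\tilde V_c|^2=O(B^{-p})$ for every $p$. The $\tilde V_c$ satisfy (i) with $\mathscr G=\mathscr F_0$, because $\rho(m/2)\le KB^{-1/2}$. They also satisfy (ii). Indeed, if $X,Y$ differ by $e,e'$ from centred variables whose correlation is at most $1/12$ in absolute value, then
$$|EXY|\le\tfrac1{12}(EX^2+EY^2)+K(Ee^2+Ee'^2).$$
For $X=\langle v,\tilde V_c\rangle$, (8) gives $Ee^2\le o(1)(EX^2+|v|^2/B)$.

Let $X\mapsto X^*$ be a linear isometry from the centred square integrable functions of $\{\xi_k\}$ into a Gaussian Hilbert space. For jointly Gaussian families, the maximal correlation equals the maximal correlation of linear combinations (Kolmogorov–Rozanov, see [15]). So the truncations of the $V_c^*$ satisfy the same hypotheses, with $\mathscr G$ trivial. The two matrices $C$ differ by $O(B^{-p})$ for every $p$. With $S=\sum V_c$, two applications of Lemma 1 give
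$$E\operatorname{dist}\big(\mathscr L(S|\mathscr F_0),\mathscr L(S^*)\big)\ll\eta^{3/4}.\tag{9}$$

3.) *Construction of $\mathbb K$.* Regard $R(t,k)$ as an array indexed by $k\le n$ and by $t$ in the grid of mesh $1/n$. The sum of the $v_c(g_t)$ over $1\le c\le\min(k/m,B-2)$ is $\sigma$ times a sum of $\ll1$ coordinates of $S$. By (3), it differs from $R(t,k)$ by at most $K_p\sqrt m$ in $L^p$. The same holds for the starred variables.

Moreover, $\sum_{i\le k}\Delta_i(g_t)^*$ has the law of a Kiefer process. By (5), it differs from $R(t,k)^*$ by a Gaussian variable with standard deviation at most $Kn^{(1/2-a)_+}\le K\sqrt m$.

A union bound and (9) now show that, for the cost $\min(1,\eta^2\sigma^{-1}\|\cdot\|_\infty)$, the expected transport distance from $\mathscr L(R|\mathscr F_0)$ to the law of the Kiefer array is $\ll\eta^{3/4}$. By the conditional Kantorovich–Rubinstein theorem ([16]; see [5, §4.1.1]), this expected cost is attained by a Kiefer array independent of $\mathscr F_0$. That array is a function of $\mathscr F_n$ and one auxiliary uniform variable.

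Apply this to the increments of $R$ on $(n,2n]$ for $n=2^j$, with independent auxiliary variables. The resulting arrays are independent. After a further enlargement of the space, they are therefore the grid increments of one Kiefer process. By the Borel–Cantelli lemma, the error on the $j$-th grid is eventually at most
$$\sigma\eta^{-2}\le Kn^{1/(2+4a)+4\gamma}.$$
By monotonicity, passing from the grid to all $t$ costs at most $d$ plus the oscillation over a grid cell of the increments of $\mathbb K$. These oscillations are $O(\log n)$ a.s. by the usual Gaussian modulus bound, since the variances are at most $Kn|s-t|$. Summing over $j$ and taking $\gamma$ small proves the theorem, given Lemma 1.

Lemma 1 rests on the next two lemmas.

**Lemma 2.** *Let $W$ be a centred compound Poisson vector in $\mathbb R^D$, whose Lévy measure $\pi$ is carried by $\{|v|\le K\eta\}$ and whose covariance satisfies $\Sigma\le KB\,\mathrm{Id}$. Let $Z$ be an independent standard Gaussian vector. Then $\operatorname{dist}(\mathscr L(W+Z),\mathscr N(0,\Sigma+\mathrm{Id}))\ll\eta$.*

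*Proof* Let $f$ be 1-Lipschitz for $\|\cdot\|_\infty$, so that $\|\nabla f\|_{\ell^1}\le1$ a.e. By duality, it suffices to show that its two expectations differ by $\ll1$. For $0\le t\le 1$, put $f_t=f*\mathscr N(0,t\Sigma+\mathrm{Id})$, and let $W_t$ have Lévy measure $(1-t)\pi$. Then
$$\frac d{dt}Ef_t(W_t)=-\sum_{k\ge3}\frac1{k!}E\int\nabla^kf_t(W_t)[v,\dots,v]\,\pi(dv).\tag{10}$$
With $T=(t\Sigma+\mathrm{Id})^{-1/2}$ and the Hermite tensors $\mathrm{He}_k$, integration by parts gives
$$\nabla^kf_t(x)[v_1,\dots,v_k]=E\,\langle\nabla f(x+T^{-1}Z),v_1\rangle\,\langle \mathrm{He}_{k-1}(Z),Tv_2\otimes\dots\otimes Tv_k\rangle.$$
This also justifies the Taylor series in (10).

Let $\Pi_j$, $0\le j\le KN$, be the spectral projection of $\Sigma+\mathrm{Id}$ for $[2^j,2^{j+1})$. Expand $v=\sum\Pi_jv$ in each argument in (10). Group the terms by the least $j$ that occurs and by its first position. By symmetry, this gives at most $KNk$ terms in which $v_1=\Pi_jv$ and every other $v_i$ is $\Pi_{\ge j}v$ or $\Pi_{>j}v$. Each is bounded by $E\max_e|\langle \mathrm{He}_{k-1}(Z),m_e\rangle|$, where $e$ runs through the coordinate vectors and
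$$m_e=\int\langle e,v_1\rangle\,Tv_2\otimes\dots\otimes Tv_k\,\pi(dv).$$
We have
$$\int\langle e,v_1\rangle^2d\pi\le2^{j+1},\qquad \int Tv_2\otimes Tv_2\,d\pi\le t^{-1}\mathrm{Id},\qquad |Tv_3|\le K\eta(t2^j)^{-1/2},$$
and $|Tv_i|\le K\eta$ for all $i$. Testing $m_e$ against a unit tensor and using the Cauchy–Schwarz inequality, we get $|m_e|\le2t^{-1}(K\eta)^{k-2}$. Using $\Sigma\le KB\,\mathrm{Id}$ instead, we get $|m_e|\le KB(K\eta)^{k-2}$.

Gaussian hypercontractivity in $L^N$, with $D^{1/N}\le 2^A$, bounds the expected maximum by $KN^{(k-1)/2}\sqrt{(k-1)!}\max_e|m_e|$. Summing over $k$ and integrating over $t$ gives a total $\ll\eta$. This proves Lemma 2.

**Lemma 3.** *Assume the hypotheses of Lemma 1, and put $C_0=\sum\operatorname{Cov}V_c$. For $\alpha,\alpha'\in[0,1]$ there are centred compound Poisson vectors $W,W'$, with jumps at most $K\eta$, such that*
$$\operatorname{Cov}W,\ \operatorname{Cov}W'\le K|\alpha-\alpha'|C_0,\qquad \operatorname{Cov}W-\operatorname{Cov}W'=(\alpha'^2-\alpha^2)C,\tag{11}$$
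*and, for every Gaussian vector $G$ with $\operatorname{Cov}G\ge\mathrm{Id}$,*
$$E\big\|\mathscr L(\alpha S+W+G\,|\,\mathscr G)-\mathscr L(\alpha'S+W'+G)\big\|_{TV}\ll\eta^{3/4}.\tag{12}$$
*Here $W,W',G$ are independent of each other and of $\mathscr G\vee\sigma(V_c:c\in\mathbb Z)$.*

*Proof* Put $U_c=\alpha V_c$ and $U_c'=\alpha'V_c'$, where $V'$ is a copy of $V$ independent of $(V,\mathscr G)$. Primed objects refer to $U'$.

1.) *Polynomials.* Fix an integer $r\ge3/\gamma$. We compute with polynomials $P(z)=\sum_{k\le r}\langle P_k,z^{\otimes k}\rangle$, with symmetric coefficients, modulo terms of degree greater than $r$. Write $e^v$ for $\exp\langle v,z\rangle$. Call $P$ *admissible* if $|P_k|\le K\eta^k$ for all $k$. Products and exponentials of admissible polynomials are admissible, and so are inverses when the constant term is 1.

A polynomial acts on a smooth function $h$, with values in any Euclidean space, by $Ph=\sum\langle P_k,\nabla^kh\rangle$. Put
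$$\|h\|_{(s)}=\max_{k\le s}\sup_x|\nabla^kh(x)|,\qquad \tau_vh=h(\cdot+v).$$
We always have $\|h\|_{(s)}\le1$ with $s\ge s_0(r)$ sufficiently large, and we write $\doteq$ for equality up to $O(\eta^{r+1})=O(B^{-3})$. In this sense, composition of admissible operators agrees with multiplication, and $\tau_v\doteq e^v$ for $|v|\le K\eta$.

For an interval $J$ of integers put
$$Q_J=\prod_{i\in J}(e^{U_i}-1),\qquad q_J=EQ_J,\qquad Q_\emptyset=q_\emptyset=1.$$
For nonempty $J$, $q_J$ has no terms of degree less than $\max(2,|J|)$. For $F\subset\mathbb Z$ put
$$\Xi_F=\sum_{F'\subset F\cap[1,B]}\ \prod_{J\text{ a maximal interval of }F'}q_J .$$
Expand $\log\Xi_{\mathbb Z}$ in the $q_J$, and let $\psi_F$ collect the monomials whose intervals have union $F$. If $F$ is not an interval, then $\Xi_F$ factorizes, so $\psi_F=0$. If $|F|>r$, then $\psi_F=0$ by degree. Thus
$$\log\Xi_F=\sum_{J\subset F,\ |J|\le r}\psi_J,\tag{13}$$
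where the sum is over intervals and each $\psi_J$ is admissible.

2.) *The vectors $W,W'$.* Put $\ell_c(\alpha)=\log(\Xi_{\le c}/\Xi_{\le c-1})$. By (13), this is a universal polynomial in the quantities $E\exp(\alpha\sum_{i\in F}V_i)$, $F\subset(c-r,c]$, and it vanishes when they all equal 1. So it is a linear combination of boundedly many terms $Ee^{\alpha Y}-1$, with universal coefficients. Each $Y$ is a sum of boundedly many independent copies of vectors $\sum_{i\in F}V_i$. In particular,
$$EY=0,\qquad |Y|\le K\eta,\qquad \operatorname{Cov}Y\le K\sum_{c-r<i\le c}\operatorname{Cov}V_i.$$
Since $\ell_c(\alpha)$ has degree at most $r$ in $\alpha$, Lagrange interpolation at $0,1,\dots,r$ gives
$$\ell_c(\alpha')-\ell_c(\alpha)=\int(e^v-1)\,(\pi_c-\pi_c')(dv).$$
Here $\pi_c,\pi'_c$ are positive combinations of the laws of the vectors $kY$, $k\le r$, with coefficients at most $K|\alpha-\alpha'|$.

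Let $W_c,W_c'$ be independent compound Poisson vectors with these Lévy measures, and put $W=\sum W_c$, $W'=\sum W_c'$. The quadratic coefficient of $\log\Xi_{\mathbb Z}$ is $\alpha^2C/2$, so (11) holds. Also $E|W_c|^k+E|W'_c|^k\le K\eta^k$ for $k\le r+1$.

3.) *An interpolation.* Put $S_c=\sum_{i\le c}U_i$ and
$$\beta_{c,0}=1,\qquad\beta_{c,j}=\sum_{i\ge1}q_{(c-j+1,c+i]}\frac{\Xi_{\ge c+i+2}}{\Xi_{\ge c+2}}\quad(j\ge1),\qquad\chi_c=\frac{\Xi_{\ge c+1}}{\Xi_{\ge c+2}}.$$
These polynomials are admissible by (13), and $\beta_{c,j}=0$ for $j>r$. They satisfy
$$\chi_c\beta_{c-1,j}=\beta_{c,j+1}+q_{(c-j,c]}\qquad(j\ge0).$$
For $j\ge1$, separate the term $i=1$ in $\beta_{c-1,j}$. For $j=0$, split $\Xi_{\ge c+1}$ according to the maximal interval containing $c+1$, if there is one.

Put $M_c=\sum_j\beta_{c,j}\tau_{S_{c-j}}$ and $\beta_c=\sum_j\beta_{c,j}$. Iterating $\tau_{S_c}=\tau_{S_{c-1}}+(\tau_{U_c}-1)\tau_{S_{c-1}}$ gives $\tau_{S_c}\doteq\sum_{j=0}^rQ_{(c-j,c]}\tau_{S_{c-j-1}}$. Therefore
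$$M_c-\chi_cM_{c-1}\doteq\sum_{j=1}^r\zeta_{c,j}\,\beta_c\tau_{S_{c-j-1}},\qquad \zeta_{c,j}=\frac{Q_{(c-j,c]}-q_{(c-j,c]}}{\beta_c}.\tag{14}$$
Reversing time, we obtain operators $M_c'$ associated with $\sum_{i>c}U_i'$. They satisfy the corresponding formula for $M'_{c-1}-\chi_c'M_c'$, where $\chi'_c=\Xi'_{\le c-1}/\Xi'_{\le c-2}$.

Define
$$h_c(x)=\frac{\Xi_{\le c}\,\Xi_{\ge c+2}}{\Xi_{\mathbb Z}}\cdot\frac{\Xi'_{\le c-1}}{\Xi'_{\le c}}\ Eh\Big(x+\sum_{i\le c}W_i+\sum_{i>c}W_i'\Big),\qquad H_c(h)=M_cM_c'h_c(0).$$
The polynomial in front is admissible by (13), so $|H_c|\le K$. Since $Ee^{W_c}/Ee^{W'_c}=\exp(\ell_c(\alpha')-\ell_c(\alpha))$, we have $\chi_ch_c\doteq\chi'_ch_{c-1}$. Hence
$$H_c-H_{c-1}\doteq(M_c-\chi_cM_{c-1})M_c'h_c(0)-(M'_{c-1}-\chi_c'M_c')M_{c-1}h_{c-1}(0).\tag{15}$$
At the ends of $I_0=(-2B,2B]$,
$$E(H_{2B}|\mathscr G)=E(h(\alpha S+W)|\mathscr G),\qquad EH_{-2B}=Eh(\alpha'S+W').$$

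4.) *An inequality for arbitrary laws.* Keep all the deterministic objects above fixed. Allow $(U,U')$ to have any law under which the two sequences are independent and bounded by $\eta$. This class of laws is stable under conditioning on $\mathscr U_c=\sigma(U_i:i\le c)$, and under conditioning on a future of $U'$.

Call an interval dyadic if it is obtained from $I_0$ by repeated bisection. For dyadic $I$ put
$$\omega(I)^2=\frac{|I|}{B^2}+\sum_{J\subset I\text{ dyadic}}\ \sum_{j=1}^rE\Big|E\Big(\sum_{c\in J}\zeta_{c,j}\,\Big|\,\mathscr U_{\min J-j-1}\Big)\Big|^2+\big(\text{the time-reversed sum for }U'\big).$$
Let $e_s\ge1$ be the least number such that
$$|E(H_{b'}(h)-H_b(h))|\le e_s\,\omega(I)\tag{16}$$
for all these laws, all dyadic $I=(b,b']$ and all $h$ with $\|h\|_{(s)}\le1$. Then $e_s\le KB$, and $e_s$ is nonincreasing in $s$. We shall show that
$$e_s\ll\eta^{-1/4}\quad\text{for some }s=s(\gamma).\tag{17}$$

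This implies (12). Under the original law, the $\zeta_{c,j}$ are centred and bounded by $K\eta$. Split $J$ into residue classes modulo $r+1$, and bisect each class repeatedly. By (i),
$$E\Big|\sum_{c\in J}\zeta_{c,j}\Big|^2\le K(1+AB^{-1/2})^{N+2}|J|\eta^2\le K|J|\eta^2.$$
By (i) again, the conditional expectation contributes a further factor $A^2/B$, even when $\mathscr G$ is included in the conditioning. So, for the conditional law given $\mathscr G$, the mean of $\omega(I_0)^2$ is $\ll\eta^2$. If $|f|\le1$, then $h=Ef(\cdot+G)$ satisfies $|\nabla^kh|\le\sqrt{k!}$. Since $\omega$ does not depend on $f$, (16) and (17) give (12).

To prove (17), fix a law and a dyadic $I$, and write $\omega=\omega(I)$. For sequences $X=(X_c)$ bounded by $K$ put
$$\|X\|_I^2=\sum_{c\in I}E|X_c|^2,\qquad [X]=1+\Big(\sum_{(u,u']\subset I\text{ dyadic}}E|X_{u'}-X_u|^2\Big)^{1/2}.$$
Then $[X]\ll[X']+\|X-X'\|_I$. For bounded $i$, also $\|X_{c+i}-X_c\|_I\ll[X]$, and hence $[X_{c+i}]\ll[X]$. A bounded shift of the range of summation changes only boundedly many bounded terms.

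If $X_c$ is $\mathscr U_{c-j-1}$-measurable, then for each coefficient of $\zeta_{c,j}$,
$$\Big|\sum_{c\in I}E\langle(\zeta_{c,j})_k,X_c\rangle\Big|\ll\omega[X].\tag{18}$$
To see this, write $X_c=X_{\min I}+\sum(X_{\min J}-X_{\min\hat J})$, where $J\ni c$ runs over the right halves of dyadic intervals $\hat J\subset I$. Sum over $c$, condition the term of $J$ on $\mathscr U_{\min J-j-1}$, and apply the Cauchy–Schwarz inequality.

5.) *The variation of the interpolation.* Let $E'$ denote integration over $U'$. Put
$$\Phi_c(h)=E'H_c(h),\qquad\Phi_c^{(i)}(h)=E'\beta_c\tau_{S_{c-i}}M_c'h_c(0)\quad(1\le i\le r+3).$$
These are measurable for $\mathscr U_c$ and $\mathscr U_{c-i}$ respectively. Let
$$y_s=\sup_{\|h\|_{(s)}\le1}\big([\Phi(h)]+\|\Phi_c(\nabla h)U_c\|_I\big)\le K\sqrt B.$$
We claim that
$$y_{s+r}\ll1+(e_s+\eta^{-1/4})\omega+\eta^{1/4}y_s.\tag{19}$$
Let $\|h\|_{(s+r)}\le1$, and write
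$$\Psi_c=\Phi_c(\nabla h),\qquad x=\|\Psi_cU_c\|_I,\qquad y=y_s,\qquad t=1+e_s\omega+\eta y.$$
Since $[\Psi]\le y$ and $|U_c|\le\eta$, shifting the index of $\Psi$ in a product $\Psi U$ costs $\ll\eta y$ in $\|\cdot\|_I$. So, for bounded $i,i'$,
$$\big|\,\|\Psi_{c+i}U_{c+i'}\|_I-x\,\big|\ll1+\eta y.\tag{20}$$
In the same way, $\|\Phi_{c+i}(\nabla^kh)U_{c+i'}\|_I\ll y$ for $1\le k\le r$.

First we linearize. We have $M_c\doteq P\tau_{S_{c-i}}$, where $P=\sum_j\beta_{c,j}e^{S_{c-j}-S_{c-i}}$ has constant term 1. Thus
$$M_c-\beta_c\tau_{S_{c-i}}\doteq P^{-1}\sum_j\beta_{c,j}\big(e^{S_{c-j}-S_{c-i}}-1\big)M_c\doteq\sum_{c-r-3<u\le c}\langle U_u,z\rangle P_uM_c.$$
The polynomials $P_u$ are admissible and do not depend on $U'$. The constant term of $P_u$ is 1 for $u>c-i$, and 0 otherwise. Every other term carries a factor $\eta$, so
$$\Big\|\Phi_c-\Phi_c^{(i)}-\sum_{c-i<u\le c}\Psi_cU_u\Big\|_I\ll1+\eta y.\tag{21}$$

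Next put $\hat E_c=E(\cdot|\mathscr U_{c-r})$ and $\hat\Phi_c=\hat E_c\Phi_c$. For dyadic $J=(u,u']\subset I$ write
$$\hat\Phi_{u'}-\hat\Phi_u=\mu_J+\delta_J,\qquad\delta_J=\hat E_u(H_{u'}-H_u).$$
Apply (16) to the conditional law given $\mathscr U_{u-r}$. The mean of the corresponding $\omega(J)^2$ is the unconditional $\omega(J)^2$. Hence the sum of $E|\delta_J|^2$ over the intervals of any one length is at most $e_s^2\omega^2$.

If $J$ has left half $J_1$ and right half $J_2$, then $\mu_J$ is the orthogonal sum of $\mu_{J_2}$ and $\mu_{J_1}+\delta_{J_2}-\hat E_u\delta_{J_2}$. So $(\sum E|\mu_J|^2)^{1/2}$, taken over the intervals of one length, grows by at most $e_s\omega$ at each bisection. It starts from at most $K$. Therefore
$$[\hat\Phi]\ll1+e_s\omega.\tag{22}$$

We now bound $x$. Put $\Gamma_{uc}=\alpha^2EV_u\otimes V_c$, computed under the original law. Since $\beta_c-1$ starts in degree two, the linear coefficient of $\zeta_{c,1}$ is $U_c$. The quadratic coefficients of $2\zeta_{c,1}$ and $\zeta_{c,2}$ are the symmetric parts of $U_c\otimes U_c-\Gamma_{cc}$ and $U_{c-1}\otimes U_c-\Gamma_{c-1,c}$. In particular,
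$$\|E(U_c|\mathscr U_{c-2})\|_I\le\omega\le t.\tag{23}$$

The vector $L_c=\Psi_{c-3}\big(U_c-E(U_c|\mathscr U_{c-3})\big)$ is $\mathscr U_c$-measurable and is centred given $\mathscr U_{c-3}$. Consequently
$$E\big\langle\Phi_{c+r}-\Phi_{c+r}^{(r+3)},L_c\big\rangle=E\big\langle\hat\Phi_{c+r}-\hat\Phi_{c+r-3},L_c\big\rangle.$$
Summing over $c$ and using (20)–(23), we obtain
$$\Big|\sum_{c\in I}\sum_{u=c-2}^{c+r}E\langle\Psi_{c-3}U_u,\Psi_{c-3}U_c\rangle\Big|\ll(x+t)t.\tag{24}$$
The terms with $|u-c|\ge2$ contribute $\ll(x+t)t$: condition on $\mathscr U_{\max(u,c)-2}$ and use (20) and (23).

For the other terms put $X_c=\Psi_{c-3}^{\mathsf T}\Psi_{c-3}$, so that $[X]\ll y$. By (18), we may replace $U_u\otimes U_c$ by $\Gamma_{uc}$ at a total cost $\ll1+\omega y$. Hypothesis (ii), applied to the rows of $\Psi_{c-3}$, gives
$$\sum_{|u-c|\le1}\langle X_c,\Gamma_{uc}\rangle\ge\tfrac34\langle X_c,\Gamma_{cc}\rangle-\tfrac18\langle X_c,\Gamma_{c-1,c-1}+\Gamma_{c+1,c+1}\rangle-K/B.$$
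By (18) and (20), for $i=-1,0,1$, the sum $\sum_{c\in I}E\langle X_c,\Gamma_{c+i,c+i}\rangle$ differs from $x^2$ by $\ll(x+t)t+\omega y$. Thus (24) yields $x^2/2\ll(x+t)t+\omega y$, and so
$$x\ll t+\sqrt{\omega y}\le t+\eta^{1/4}y+\eta^{-1/4}\omega.$$
Finally, $\|\Phi-\hat\Phi\|_I\le\|\Phi-\Phi^{(r)}\|_I\ll x+t$ by (20) and (21). With (22) this gives $[\Phi]\ll x+t$, and (19) follows.

6.) *Proof of (17).* Iterate (19) $\lceil4/\gamma\rceil$ times. For $s'=s+r\lceil4/\gamma\rceil$ we get
$$y_{s'}\ll1+(e_s+\eta^{-1/4})\omega.$$
Let $\|h\|_{(s'+2r)}\le1$. By (14), the first terms on the right of (15), summed over $I$, have expectation
$$\sum_{j,k=1}^r\sum_{c\in I}E\big\langle(\zeta_{c,j})_k,\Phi_c^{(j+1)}(\nabla^kh)\big\rangle+O(B^{-2}).$$
By (21), $[\Phi^{(j+1)}(\nabla^kh)]\ll y_{s'}$. So (18) bounds this expression by $\ll\omega y_{s'}$. The second terms in (15) are treated in the same way, with time reversed and $U,U'$ interchanged. Since also $|H_c|\le K$,
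$$|E(H_{b'}-H_b)|\ll\min\big\{1,\ \omega+(e_s+\eta^{-1/4})\omega^2\big\}\ll(e_s+\eta^{-1/4})^{1/2}\omega.$$
Thus $e_{s'+2r}\ll(e_s+\eta^{-1/4})^{1/2}$. Starting from $e_{s_0}\le KB$, a number of repetitions depending only on $\gamma$ gives (17). This proves Lemma 3.

*Proof of Lemma 1* By (ii), $C\ge\frac12C_0-\frac12\mathrm{Id}$. Also $C_0\le B\,\mathrm{Id}$. Hence, for $0\le\alpha\le1$,
$$\Sigma_\alpha:=(1-\alpha^2)C+2\,\mathrm{Id}\ \ge\ \tfrac12(1-\alpha+B^{-1})C_0+\mathrm{Id}.$$
Let $X_\alpha$ be the sum of $\alpha S$ and an independent $\mathscr N(0,\Sigma_\alpha)$ vector. Put $\alpha'=\max\{0,\ \alpha-\kappa(1-\alpha+B^{-1})\}$, where $\kappa>0$ is a small constant. By (11),
$$\Sigma_\alpha-\operatorname{Cov}W=\Sigma_{\alpha'}-\operatorname{Cov}W'\ge\mathrm{Id}.$$
Let $G$ be centred Gaussian with this covariance. Lemmas 2, 3 and 2, in this order, compare the successive members of
$$X_\alpha,\qquad\alpha S+W+G,\qquad\alpha'S+W'+G,\qquad X_{\alpha'}.$$
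They give $E\operatorname{dist}(\mathscr L(X_\alpha|\mathscr G),\mathscr L(X_{\alpha'}))\ll\eta^{3/4}$. By convexity, the same bound holds without conditioning.

We pass from $\alpha=1$ to $\alpha=0$ in $O(N)$ such steps. Finally, $E\|X_1-S\|_\infty\ll1$, and $X_0$ has law $\mathscr N(0,C+2\,\mathrm{Id})$. Lemma 1 and Theorem 1 are proved.

**Remark** The assumption $\rho(1)<1$ was used only to obtain (7), which says that $\lim n^{-1}\operatorname{Var}S_n(f)$ is at least a fixed positive multiple of $\operatorname{Var}f(\xi_0)$. It may be replaced by that condition. If $a>1$ and (7) fails, Theorem 1 applied with $a=1$ still gives the exponent $1/6$. We have not proved the exponent $1/(2+4a)$ in that case.

**Theorem 2.** *For every $a>0$ and $d\ge1$ there is a strictly stationary sequence in $[0,1]^d$ with uniform coordinates, $\rho(1)<1$ and $\rho(n)=O(n^{-a})$, such that every Kiefer process, on any enlargement of the probability space, satisfies*
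$$\limsup_{n\to\infty}\ n^{-\frac1{2+4a}}(\log n)^4\sup_t|R(t,n)-\mathbb K(t,n)|=\infty\quad a.s.$$

*Proof* It suffices to treat $d=1$, since all coordinates may be taken equal. The sequence will occasionally repeat part of a long stretch of its own past.

1.) *One scale.* Let $m$ be large, $p=m^{-1-2a}$ and $q=mp=m^{-2a}$. Partition $\mathbb Z$ by a stationary renewal process into segments of length 1, with probability $1-p$, and of length $2m$, with probability $p$. Attach independent symmetric signs $\epsilon_i$ to the sites, except that the second half of each long segment repeats its first half. We claim that, with $K$ independent of $m$,
$$\rho_\epsilon(1)\le Km^{-a},\qquad\rho_\epsilon(n)\le Kn^{-a}.\tag{25}$$

Let $F$ and $G$ be centred functions, of variance one, of $(\epsilon_i)_{i\le0}$ and $(\epsilon_i)_{i\ge1}$. The event $\Omega_0$ that a segment ends at 0 has probability $u=(1+(2m-1)p)^{-1}\ge1-2q$. Given $\Omega_0$, the variables $F,G$ are independent and have means $O(\sqrt q)$. So $|E(FG;\Omega_0)|\le Kq$.

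For $1\le j<2m$, let $\Omega_j$ be the event that 0 is the $j$-th site of a long segment. It has probability $up$. If $j\ge m$, then given $\Omega_j$ the future consists of $2m-j$ independent signs followed by a fresh renewal sequence. The future has the same law given that $\Omega_0$ occurs and the next $2m-j$ segments are short. That event has probability at least $1/2$, so $E(G^2;\Omega_j)\le2p$. In the same way, $E(F^2;\Omega_j)\le2p$ for $j<m$. The Cauchy–Schwarz inequality gives $|EFG|\le K\sqrt q$. This proves the first part of (25), and the second part for $n\le6m$.

Let $u_i$ be the probability that a segment ends at $i\ge0$ given $\Omega_0$, and put $u_i=0$ for $i<0$. For $i\ge0$,
$$u_i+p\sum_{j=1}^{2m-1}u_{i-j}=1.$$
The constant $u$ satisfies the same equation. By induction, $|u_i-u|\le(2q)^{i/(2m)}$.

Now let $n>6m$. Let $X$ be the first end of a segment at or after 0, and $n-1-X'$ the last one at or before $n-1$. Then $0\le X,X'<2m$ and
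$$P(X=x,X'=x')=P(X=x)P(X'=x')\,u_{n-1-x-x'}/u.$$
Given $(X,X')$, the sequences $(\epsilon_i)_{i\le0}$ and $(\epsilon_i)_{i\ge n}$ are independent, with laws depending only on $X$ and on $X'$ respectively. Hence $\rho_\epsilon(n)\le2(2q)^{n/(2m)-2}\le Kn^{-a}$, and (25) holds.

2.) *All scales.* For $k\ge k_0$, let $\epsilon^{(k)}$ be the above sequence with $m=m_k=2^{2^k}$. For $1\le k<k_0$, let it consist of independent signs. Let $\kappa_i$ be i.i.d. with $P(\kappa_i=k)=2^{-k}$, and let $\upsilon_i$ be i.i.d. uniform on $[0,1]$. Take all these sequences independent, and put
$$\xi_i=2^{-\kappa_i-1}\big(3+\epsilon_i^{(\kappa_i)}\upsilon_i\big).$$
Then $\xi_i$ is uniform on $[0,1]$. The maximal correlation coefficient of a family of independent sequences is the supremum of their coefficients (Csáki–Fischer, see [15]). So (25) gives $\rho(n)=O(n^{-a})$, and $\rho(1)<1$ if $k_0$ is large.

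3.) *The error.* Put $\mathscr E_n=\max_{i\le n}\sup_t|R(t,i)-\mathbb K(t,i)|$. Almost surely, $\epsilon_i^{(k)}1(\kappa_i=k)=f_k(\xi_i)$, where $f_k$ is a combination of three functions $g_t$ with coefficients $1,-2,1$. Up to time $n$, the sums $S_i(f_k)$ therefore stay within $4\mathscr E_n$ of a centred Gaussian random walk.

Take $m=m_k$, $L=16^k$ and $n=n_k=\lceil k/p\rceil+4m$. With probability at least $1-e^{-k}$, the interval $(0,n]$ contains a long segment of the $k$-th partition. Divide each half of the first such segment into $L$ equal pieces. Let $x,y\in\mathbb R^L$ consist of the sums of $f_k(\xi_i)$ over the pieces of the two halves, divided by $(2^{-k}m/L)^{1/2}$.

Given the partition, the pairs $(x_j,y_j)$ are i.i.d., with unit variances, covariance $2^{-k}$ and bounded fourth moments. By Chebyshev's inequality, with probability tending to one,
$$|x|,|y|\ge\tfrac12\sqrt L,\qquad\langle x,y\rangle\ge2^{-k-1}|x||y|.$$

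At any deterministic position, the corresponding vectors $x',y'$ of the Gaussian walk are independent and rotation invariant. The spherical cap bound gives
$$P\big(\langle x',y'\rangle>2^{-k-2}|x'||y'|\big)\le\exp(-L4^{-k-2}/2)=\exp(-4^k/32).$$
There are at most $n=\exp(O(2^k))$ positions. So, with probability tending to one, this event occurs at none of them.

Comparing the angles, we get $|x-x'|+|y-y'|\ge K^{-1}2^{-k}\sqrt L$; this also holds if the Gaussian walk vanishes. Some coordinate therefore differs by at least $K^{-1}2^{-k}$. Hence, with probability tending to one,
$$\mathscr E_{n_k}\ge K^{-1}2^{-7k/2}\sqrt{m_k}\ge K^{-1}k^{-1/2}(\log n_k)^{-7/2}\,n_k^{1/(2+4a)}.$$
This inequality thus holds for infinitely many $k$ almost surely. Since $n^{1/(2+4a)}(\log n)^{-4}$ eventually increases to infinity, the theorem follows.
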